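# Sharp Cell Counts for the Centroid Lift in Multiscale Entropic Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiscale solvers for entropic optimal transport (EOT), such as FlashSinkhorn 2, group points into Morton cells, solve between the cell centroids and lift the potentials back to the points. For squared-Euclidean cost in the unit cube, the known guarantee for this lift asks for order $\varepsilon^{-d}$ cells, whereas cells as wide as the blur would number $\varepsilon^{-d/2}$. We determine how far the guarantee can be improved in the worst case. We assume an exact coarse solve, a fixed small marginal tolerance, and weights that may be as small as $e^{-L}$, where $\log^3(1/\varepsilon)\le L\le\varepsilon^{-o(1)}$. In the plane, if each cloud is cut into intervals of the Morton order by a deterministic rule that does not see the other cloud, then $\varepsilon^{-3/2+o(1)}$ cells are necessary and sufficient. The exponent comes from incidence geometry: the lower bound uses Pohoata's point–line configurations, and the upper bound uses an extension of the Cohen–Pohoata–Zakharov theorem from lines to rays, which we prove. In every dimension $d\ge2$, equal cells need $\Theta(\varepsilon^{-d})$, and such rules need exactly $\varepsilon^{-(d-1)+o(1)}$ if the solver may also zero out rows of the lifted plan.

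## 1 Introduction

A coarse solve is the cheapest part of a multiscale Sinkhorn method. FlashSinkhorn 2 (FS2; Ye et al., 2026) replaces each Morton cell by its mass and centroid, solves the small problem, and extends both potentials to the points by one half-step against the centroids. When this *lift* meets the marginal tolerance, no fine update is needed. With $K$ cells per cloud, a coarse update evaluates $K^2$ pairs and the lift evaluates $K$ pairs per point, so $K$ governs the cost.

Proposition 1 of Ye et al. controls the lift when the cell radius is small compared with $\varepsilon$ divided by the diameter of the clouds. This is far below the blur $\sqrt\varepsilon$. The authors report that the bound is vacuous on all their benchmarks, although many of their lifts are accurate. The gap could come from the analysis, from the use of equal cells, or from the lift itself.

We separate these three causes. Our contributions are:

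- **The exact exponent in the plane.** The best deterministic rule that partitions each cloud on its own into Morton intervals needs $\varepsilon^{-3/2+o(1)}$ cells. Adaptive cells thus improve on $\varepsilon^{-2}$ by a power, but cannot reach the blur count $\varepsilon^{-1}$.
- **Sharp counts in every dimension $d\ge2$.** For equal cells, the order $\varepsilon^{-d}$ is optimal. If rows of the plan may be deleted, the count for such rules is $\varepsilon^{-(d-1)+o(1)}$. In three dimensions this is $\varepsilon^{-2+o(1)}$ in place of $\varepsilon^{-3}$.
- **An incidence theorem for rays.** Among $\delta^{-3/2-\eta}$ rays starting in the unit square, one passes within $\delta$ of the starting point of another, for any fixed $\eta>0$ and small $\delta$.

## 2 Background and Related Work

### 2.1 Entropic OT and the Centroid Lift

A *cloud* is a finite set of distinct points in $[0,1)^d$ with probability weights, each at least $e^{-L}$. The source $\mu$ has weights $a_x$ and the target $\nu$ has weights $b_y$. Partition each cloud into cells, with masses $a_I,b_J$ and centroids $x_I,y_J$. Let $\mu^c=\sum_Ia_I\delta_{x_I}$.

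Solve EOT between the centroids exactly, with cost $|x-y|^2$ and regularization $\varepsilon$, and lift both potentials. With $\lambda=2/\varepsilon$, the lifted plan is

$$P_{xy}=a_xb_y\,k(x,y),\qquad k(x,y)=e^{\lambda x\cdot y-\phi(x)-\psi(y)},$$

where $\phi,\psi$ are convex and

$$\sum_Jb_Jk(x,y_J)=1=\sum_Ia_Ik(x_I,y)\qquad\text{for all }x,y\in\mathbb R^d.\tag{1}$$

When one argument is fixed in the unit cube, $\log k$ is concave and $\lambda\sqrt d$-Lipschitz in the other. The residual is

$$R(P)=\max(\|P\mathbf 1-a\|_1,\|P^\top\mathbf 1-b\|_1).$$

For cells of radius at most $r$, Proposition 1 of Ye et al. gives $R(P)\le e^{\vartheta}-1-\vartheta$ with $\vartheta=2\sqrt d\,r/\varepsilon$.

In the Morton order, every dyadic cube is an interval, and the cubes along an axis-parallel column appear in their natural order. A *rule* assigns to each cloud a partition into intervals of this order. It is deterministic and may use unlimited computation. It may depend on $\varepsilon$, $L$, the tolerance $\tau$, and whether the cloud is the source or the target. It may not depend on the other cloud.

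We study three counts, each the least $K$ with the stated property.

- $K_{\rm eq}$: every pair of clouds has a common dyadic level with at most $K$ occupied cubes per cloud and $R(P)\le\tau$. This is the family of partitions that FS2 chooses from.
- $K_{\rm lift}$: some source and target rules with at most $K$ cells give $R(P)\le\tau$ on every pair of clouds.
- $K_{\rm prune}$: the same as $K_{\rm lift}$, but any set of rows of $P$ may be set to zero before the residual is measured.

The symbols $\lesssim,\gtrsim,\asymp$ hide constant factors, which may depend on $d$ and $\tau$.

### 2.2 Point–Line Separation

Choose $n$ points in the unit square and a line through each. Cohen, Pohoata and Zakharov (2024) proved that some point lies within $n^{-2/3+o(1)}$ of another point's line, and deduced a bound for Heilbronn's triangle problem. Building on Hunter et al. (2026), Pohoata (2026, Theorem 1.1) proved the converse, which we use in the following form.

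> For every $\eta>0$ and all large $n$, there are points $p_1,\dots,p_n\in[0,1]^2$ and lines $\ell_i\ni p_i$ with $\operatorname{dist}(p_i,\ell_j)\ge n^{-2/3-\eta}$ for $i\ne j$.

### 2.3 Additional Related Work

Coarse-to-fine Sinkhorn methods were developed by Schmitzer (2019) and Feydy (2020). Existing analyses of coarsening mostly concern the objective. For unregularized transport, Gerber and Maggioni (2017) and Maggioni (2026) bound the cost error or duality gap after refinement, and Jacobs and Phillips (2026) bound the grid error for smooth densities. Eckstein and Nutz (2022) use quantization to bound the regularization error, and Kokot and Luedtke (2025) build coresets for the Sinkhorn divergence. The closest result on the marginals of the lift is the proposition of Ye et al. quoted above. We know of no earlier lower bound on the number of cells it needs.

## 3 Adaptive Cells: Construction and Analysis

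**Theorem 1.** *There is an absolute constant $\tau_0>0$ with the following property. Fix $d\ge2$ and $0<\tau\le\tau_0$, and let $\log^3(1/\varepsilon)\le L\le\varepsilon^{-o(1)}$. As $\varepsilon\to0$:*

1. *$K_{\rm eq}=\Theta(\varepsilon^{-d})$;*
2. *$K_{\rm prune}=\varepsilon^{-(d-1)+o(1)}$;*
3. *if $d=2$, then $K_{\rm lift}=\varepsilon^{-3/2+o(1)}$.*

The upper bound in part 1 is that of Ye et al. This section gives the other upper bounds, and Section 4 gives the lower bounds.

### 3.1 Good and Bad Cells

A convex Lipschitz function can bend sharply in only a few places, so most cells of small mass are harmless. Appendix A.1 fixes a dyadic scale $\rho\asymp\varepsilon/L$. Call a partition into dyadic cubes *$\theta$-fine* if each of its cubes with side $s>\rho$ has mass at most $\theta s^{d-2}$.

**Proposition 1.** *Suppose both partitions are $\theta$-fine. There is a set of bad source and target cells, of total mass $\beta\lesssim\theta\varepsilon^{-1}L^{2d}$, such that*

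$$R(P)\le\tau/2+C\beta+P(\mathrm{bad}\times\mathrm{bad}).$$

*After the rows in bad source cells are deleted, the residual is at most $\tau/2+C\beta$.*

The proof is in Appendix A.1. Take $\theta=\varepsilon L^{-2d-1}$ and split cubes until the partition is $\theta$-fine. At most $\theta^{-1}s^{2-d}$ cubes of side $s$ are split. This gives $\varepsilon^{-(d-1)}L^{O(1)}$ cells and proves the upper bound in part 2.

### 3.2 Filling Holes in the Plane

Without pruning, one entry between two bad cells can be exponentially large. By (1), this requires convex neighbourhoods of both $x$ and $y$ to be free of centroids. We show that these two holes are polar to each other, so one of them contains a thickened segment that starts at its point. The following theorem bounds the number of centroids needed to meet all such segments.

For $\omega=(p,q,c)$, representing a point $(p,q)$ and a slope $c$, write

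$$H(\omega,\omega')=q'-q-c(p'-p).$$

**Theorem 2.** *Let $0<\delta\le1$ and $\Omega\subset[-1,1]^3$. Suppose $|H(\omega,\omega')|>\delta$ for all distinct $\omega,\omega'\in\Omega$ with $p'\ge p$. Then $|\Omega|\le C_\eta\delta^{-3/2-\eta}$ for every $\eta>0$.*

Without the restriction $p'\ge p$, this is the theorem of Cohen, Pohoata and Zakharov. Appendix B proves the one-sided statement by their method.

A *$\kappa$-spike at $z$* is the set of points within distance $\kappa/|v|$ of a segment $[z,z+v]$, where $\sqrt\kappa\le|v|\le1$.

**Proposition 2.** *Every $Z\subset[0,1]^2$ with $|Z|\le\kappa^{-3}$ has a subset of size at most $\kappa^{-3/2-o(1)}$ that meets every $\kappa$-spike at every point of $Z$.*

Meeting every hole bounds each entry. To bound sums of entries, we also need a sample that controls all convex sets.

**Proposition 3.** *Every $Z\subset\{1,\dots,N\}^2$, $N\ge2$, has a subset $S$ with $|S|\lesssim N^{3/2}$ such that, for every compact convex $W$,*

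$$|Z\cap W|\lesssim N^{1/2}\log^3N\,\big(1+|S\cap W^+|\big),\qquad W^+=W+[-1,1]\times\{0\}.$$

The proofs are in Appendices A.2 and A.3.

**The rule.** Call the dyadic squares of side $\rho$ *pixels*, and put $\kappa=1/(\lambda(L+3))$.

1. Sort the occupied pixels into $O(L)$ classes, with masses within a factor of two in each class.
2. In each class, select pixels by applying to their centres Proposition 2, with parameter $\kappa/8$, and Proposition 3.
3. Split every dyadic square of side greater than $\rho$ that contains a selected pixel or has mass greater than $\theta=\varepsilon^{3/2}L^{-11}$.

The result is $\theta$-fine and has at most $\varepsilon^{-3/2-o(1)}$ cells. Every selected pixel is a cell.

**Proposition 4.** *If both clouds use this rule, then $P(\mathrm{bad}\times\mathrm{bad})\lesssim\varepsilon^{-1/2}L^6\beta$.*

The proof is in Appendix A.4. Here $\beta\lesssim\varepsilon^{1/2}L^{-7}$, so Proposition 1 gives $R(P)\le\tau$ for small $\varepsilon$. This proves the upper bound in part 3.

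## 4 Hard Instances

### 4.1 Thin Sheets

Two target points can test every quantile of a source coordinate. A rule that does not see the target must therefore preserve all these quantiles.

**Proposition 5.** *Let $\tau_0\le1/10$ be fixed and $\varepsilon$ small. Suppose two rules achieve residual $\tau_0$ on every pair of clouds, with pruning allowed. Then every source cloud and every Lipschitz $\chi:\mathbb R\to[0,1]$ satisfy*

$$\Big|\int\chi(x_1)\,d(\mu-\mu^c)\Big|\le3\tau_0\,\mathrm{TV}(\chi)+4\varepsilon\,\mathrm{Lip}(\chi),$$

*where $\mathrm{TV}$ is total variation. The same holds for every coordinate and, if pruning is not used, for target clouds.*

Consequently, a rule must keep two parallel sheets at distance $C\varepsilon$ apart. Morton intervals can do so only by cutting the sheets into $\Omega(\varepsilon^{-(d-1)})$ pieces. Appendices C.1 and C.2 prove the proposition and the lower bounds in parts 1 and 2.

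### 4.2 Crossed Lines

For part 3, each cloud contains a copy of Pohoata's configuration with very small weights. Heavy points outside the configuration force each coarse potential to have a crease along one of its lines. The two clouds determine this line jointly, but either cloud alone reveals little about it. With too few cells, neither rule has a centroid near the one light point on the crease.

**Proposition 6.** *Let $d=2$, and let $\tau_0$ be a small absolute constant. There is $n=\varepsilon^{-3/2+o(1)}$ such that the following holds for small $\varepsilon$. If two rules use at most $n/100$ cells and satisfy the inequality of Proposition 5 for both clouds and both coordinates, then on some pair of clouds an entry of $P$ exceeds $\exp(c\log^3(1/\varepsilon))$.*

The proof is in Appendix C.3. Together with Proposition 5, it completes Theorem 1.

## 5 Conclusion and Limitations

For equal cells, the FS2 lift bound has the right order in $\varepsilon$. Adaptive Morton cells do better by a power, and in the plane their optimal exponent is $3/2$. The gap between $3/2$ and $1$ is caused by rows of small total mass, since deleting them closes it.

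These are worst-case statements about the lift alone. They do not conflict with the FS2 experiments, and they say nothing about later fine updates. The lower bound in part 3 uses non-uniform weights. It does not cover randomized rules, rules that see both clouds, or cells that are not Morton intervals. We make no claim about the time needed to build the cells. For $d\ge3$, we only place $K_{\rm lift}$ between $\varepsilon^{-(d-1)}$ and $\varepsilon^{-d}$, up to constants.

## A Proofs for Section 3

### A.1 Proof of Proposition 1

Fix $\alpha>0$ small relative to $\tau$. Choose $\Lambda\asymp L$ with

$$e^{L+1-(\Lambda-1)\alpha}\le\alpha,\qquad\Lambda\ge100(L+3).$$

Let $\rho$ be the largest power of two with $d\lambda\Lambda\rho\le1$. Define

$$F(x)=\max_{y\in[0,1]^d}\big(\lambda x\cdot y-\psi(y)\big).$$

By (1), $k(x_I,y)\le e^L$, so $F(x_I)\le\phi(x_I)+L$.

Consider a source cell $I$ whose cube has side $s$ and diameter $r$. Let $y_0$ attain $F(x_I)$. Call $I$ *good* if

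$$E(x'):=F(x')-F(x_I)-\lambda y_0\cdot(x'-x_I)\le1\qquad\text{for }|x'-x_I|\le\Lambda r,$$

and *bad* otherwise. Classify target cells symmetrically. Cells with $s\le\rho$ are good, because the subgradients of $F$ lie in $\lambda[0,1]^d$.

**Bad cells have little mass.** The function $E$ is convex, nonnegative and zero at $x_I$. Its spherical mean $M(t)$ about $x_I$ satisfies

$$M(t)\le tM'(t+)\asymp t^{2-d}\Delta F(B(x_I,t)),$$

where $\Delta F$ is the distributional Laplacian and balls are closed. The sub-mean-value inequality gives $\max_{B(x_I,t)}E\le2^dM(2t)$. Hence a bad cell satisfies

$$a_I\le\theta s^{d-2}\lesssim\theta\,\Delta F(B(x_I,2\Lambda r)).$$

For each $s$, these balls overlap $O(\Lambda^d)$ times. They lie in a ball of radius $O(\Lambda)$, to which $\Delta F$ gives mass $O(\lambda\Lambda^{d-1})$. Summing over the $O(L)$ values of $s$ bounds $\beta$.

**Good cells are accurate.** Let $I$ be good, $x\in I$ and $y\in[0,1]^d$. Put $\sigma=\lambda r|y-y_0|$. Use $\psi(y)\ge\lambda x'\cdot y-F(x')$, with $x'-x_I$ of length $\Lambda r$ in the direction $y-y_0$. This gives

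$$\log k(x_I,y)\le L+1-\Lambda\sigma.$$

Set $\tilde k(y)=k(x_I,y)e^{\lambda(x-x_I)\cdot(y-y_0)}$. If $\sigma\le\alpha$, then $|\tilde k(y)-k(x_I,y)|\le2\alpha k(x_I,y)$. If $\sigma>\alpha$, both terms are at most $\alpha$.

The function $\tilde k$ is a constant multiple of $k(x,\cdot)$. By (1), the constant is $\sum_Jb_J\tilde k(y_J)\in[1-3\alpha,1+3\alpha]$. Therefore

$$|k(x,y)-k(x_I,y)|\le C\alpha\,(k(x_I,y)+1).\tag{2}$$

**Summation.** The plan $Q_{xy}=a_xb_yk(x_I,y_J)$, for $x\in I$ and $y\in J$, has exact marginals. By (2) and its target version, $P$ and $Q$ differ by $O(\alpha)$ in $\ell_1$ on good $\times$ good. Elsewhere $Q$ has mass at most $\beta$. By (2) and (1), $P$ has mass $O(\beta)$ on good $\times$ bad, and symmetrically on bad $\times$ good. Both claims follow. $\square$

### A.2 Proof of Proposition 2

Call a family of spikes *independent* if no spike contains the base point of another. Take such a family, and keep the spikes that satisfy three conditions:

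- the length lies in $[\ell,2\ell)$, where $\ell=2^j\sqrt\kappa$;
- the direction is within $45^\circ$ of a given coordinate half-axis;
- the base point lies in a given square of side $\ell/2$.

After rotating and rescaling the square, Theorem 2 applies with $\delta=\kappa/\ell^2$. Summing over squares, half-axes and lengths, an independent family has size at most

$$n_0\lesssim\sum_\ell\ell^{-2}(\ell^2/\kappa)^{3/2+\eta}\lesssim\kappa^{-3/2-\eta}.$$

Now take any finite family $\mathcal S$ of spikes based in $Z$. Join two spikes if either contains the other's base point. By Turán's theorem, the average degree is at least $|\mathcal S|/n_0-1$. So some base point lies in at least $|\mathcal S|/(2n_0)$ spikes, counting its own.

Spikes are semialgebraic sets of bounded complexity, so they cut out $|Z|^{O(1)}$ subsets of $Z$. Keep one spike for each subset. Greedy selection then meets them all with $O(n_0\log(1/\kappa))$ points. $\square$

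### A.3 Proof of Proposition 3

Let $M=\lceil\sqrt N\rceil$. We may assume $W\subset[1,N]^2$. We treat the long and short rows of $W^+$ separately.

**Long rows.** Cut each grid row into runs of $M$ positions. Put the first and last point of $Z$ in each run into $S$. An interval of length at least $M$ meets a run in a prefix or a suffix. If it contains a point of $Z$ in that run, it therefore contains a selected one. So rows of $W^+$ of length at least $M$ hold at most $M|S\cap W^+|$ points of $Z$.

**Sampling.** For $z\in Z$, add the distances to the previous and next points of $Z$ in its row, counting a missing neighbour as infinitely far. Let $m(z)$ be the minimum of this sum and $M$. Then $\sum_zm(z)\lesssim N^2$.

Add each $z$ to $S$ independently with probability $m(z)/M$. Parallelograms cut out $N^{O(1)}$ subsets of the grid. As in the ε-net method (Haussler and Welzl, 1987), Chernoff's inequality and a union bound give an outcome with $|S|\lesssim N^{3/2}$ and

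$$m(Z\cap\Pi)\lesssim M(|S\cap\Pi|+\log N)\qquad\text{for every parallelogram }\Pi.\tag{3}$$

**Short rows.** Consider a row of $W^+$ of length $w<M$ that meets $Z\cap W$. The *depth* of a point is its distance to the nearer end of this row. Let $D$ be the smaller of $w/4$ and the largest depth of a point of $Z$ in the row. Then $D\ge1/2$, and the row holds at most $6D$ points of $Z$.

Call the points of $Z$ with depth at least $D$ *deep*. Their adjacent gaps cover the middle half of the row, so their total weight is at least $w/2$.

Group these rows by $w\in[w_0,2w_0)$ and $D\in[D_0,2D_0)$, with $w_0,D_0$ dyadic. There are $O(\log^2N)$ groups. A group of $j$ rows holds $O(jD_0)$ points, and its deep points have weight at least $jw_0/2$.

Let $l(t)$ and $r(t)$ be the ends of the row at height $t$. Joining a lowest and a highest point of $W^+$ gives an affine function $e$ with $l\le e\le r$. Since $r-e$ is concave, each set

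$$\{(s,t):\ r(t)-e(t)\ge iD_0,\ \ 0\le s-e(t)\le iD_0\},\qquad1\le i\le2w_0/D_0+1,$$

is a possibly degenerate parallelogram in $W^+$. These sets and their left-hand analogues cover the deep points of the group. One of them therefore has weight $\gtrsim jD_0$.

By (3), the group holds $O(M(|S\cap W^+|+\log N))$ points. Sum over the groups. $\square$

### A.4 Proof of Proposition 4

Write $m(x)$ and $m(y)$ for the masses of the pixels containing $x$ and $y$. We first prove that every source point $x$ and target point $y$ satisfy

$$\min(m(x),m(y))\,k(x,y)\le2e.\tag{4}$$

**The holes are polar.** Put $\ell=\log k(x,y)$ and $t=\max(1,\ell-L-1)$. Define the closed convex sets

$$A=\{u:\log k(x+u,y)\ge\ell-t\},\qquad B=\{v:\log k(x,y+v)\ge\ell-t\}.$$

Both contain the disc of radius $\kappa$ about the origin. Suppose $\lambda u\cdot v\le t$ for all $u\in A$. By (1),

$$\frac{k(x,y)}{k(x,y+v)}=\sum_Ia_Ik(x_I,y)e^{\lambda(x_I-x)\cdot v}.$$

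The terms with $x_I-x\in A$ sum to at most $e^t$. For any other term, write $x_I-x=su$ with $s>1$ and $u\in\partial A$. Concavity gives $k(x_I,y)\le e^{\ell-st}$, so the term is at most $a_Ie^\ell$.

The logarithm of the ratio is thus at most $\max(t,\ell)+1\le t(L+3)$. By concavity, $v/(L+3)\in B$. Since $t\ge1$, we obtain $\kappa A^\circ\subset B$, where $A^\circ$ is the polar set.

**One hole contains a spike.** We claim that $A$ or $B$ contains both a vector $v$ with $\sqrt\kappa\le|v|\le1$ and the disc of radius $\kappa/|v|$ about the origin. This is clear if $A$ contains a unit vector.

Otherwise, let $\kappa\le r_A\le R_A<1$ be the inner and outer radii of $A$ about the origin. If $r_AR_A\ge\kappa$, use $A$. If not, $B$ contains the disc of radius $\kappa/R_A$ and a vector of length $\kappa/r_A$, and their product exceeds $\kappa$.

Say the claim holds for $A$; the other case is symmetric. By convexity, $A$ contains the $\kappa/(2|v|)$-neighbourhood of $[0,v/2]$. Since $\rho\le\kappa/100$, the set $x+A$ contains the $\rho$-neighbourhood of a $(\kappa/8)$-spike at the centre of the pixel of $x$. So it contains the centroid $x_I$ of a selected pixel in the same class.

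Then $e^{\ell-t}\le k(x_I,y)\le1/a_I\le e^L$. This forces $t=1$. Since $m(x)\le2a_I$, (4) follows.

**Column sums.** Fix $y$ and let $X_y=\{x:m(x)k(x,y)\le2e\}$. Fix a class with masses in $(m,2m]$ and an integer $j\ge0$. Consider the points of $X_y$ in this class with $e^j\le k(x,y)<e^{j+1}$. If there are any, then $me^j\le2e$, so $j=O(L)$.

Let $W$ be the convex hull of their pixel centres. A selected pixel with centre in $W^+$ has its centroid within $3\rho$ of the convex hull of the points. By concavity and the Lipschitz bound, this centroid has $k(x_I,y)\ge e^{j-1}$. By (1), at most $e^{1-j}/m$ selected pixels of the class have centres in $W^+$.

Proposition 3 now bounds the contribution of these points to $\sum_xa_xk(x,y)$ by

$$2me^{j+1}\cdot O(\rho^{-1/2}L^3)\,(1+e^{1-j}/m)\lesssim\rho^{-1/2}L^3.$$

There are $O(L^2)$ choices of class and $j$. Points with $k(x,y)<1$ contribute at most one. Hence

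$$\sum_{x\in X_y}a_xk(x,y)\lesssim\varepsilon^{-1/2}L^6.$$

Multiply by $b_y$ and sum over $y$ in bad cells. By (4), the symmetric estimate covers all remaining pairs. $\square$

## B Proof of Theorem 2

The scheme is due to Cohen, Pohoata and Zakharov: uniformize over anisotropic boxes, compare a coarse incidence count with a high–low estimate, and reduce to a statement about Lipschitz functions. We respect the order of the base points throughout, and give a direct proof of the Lipschitz statement we need. Notation is local to this appendix.

Let $\Delta=\{z\in\mathbb R_{\ge0}^2:|z|_1\le1\}$. Say that a function $G$ on $\Delta$, or on the whole quadrant, has property $(*)$ if the following holds. For every $z$ and $t>0$ with $z+te_1+te_2$ in the domain, some $s\ge t$ with $z+se_1$ in the domain satisfies

$$\tfrac12\big[G(z+se_1)+G(z+se_2)\big]\le G(z+te_1)+G(z+te_2)-G(z+te_1+te_2).\tag{$*$}$$

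Suppose Theorem 2 fails. Then $|\Omega|\ge\delta^{-\gamma}$ along a sequence $\delta\to0$, for some $\gamma>3/2$. In B.1–B.3 we construct a Lipschitz $G$ on $\Delta$ with property $(*)$ and

$$G(0)<\min_{|z|_1=1}G(z).\tag{5}$$

In B.4 we show that no such function exists.

### B.1 Uniformization

The base points are $\gtrsim\delta$ apart, so $|\Omega|\lesssim\delta^{-2}$. For $z\in\Delta$, put $u=\delta^{z_1}$ and $v=\delta^{z_2}$. A *$z$-box* is a level set of

$$\big(\lfloor p/u\rfloor,\ \lfloor c/v\rfloor,\ \lfloor(q-c_0p)/(uv)\rfloor\big),\qquad c_0=v\lfloor c/v\rfloor.$$

Call two elements *$z$-close* if $|p-p'|\lesssim u$, $|c-c'|\lesssim v$ and $|H|\lesssim uv$. Elements of one box are $z$-close, and the elements $z$-close to a given one meet $O(1)$ boxes.

Fix a finite rational grid of $J$ values of $z$. Pigeonhole the elements by the dyadic sizes of their boxes. This gives a subset $\Omega_1$, smaller by a polylogarithmic factor, on which the $z$-box of every element has original size in $[N_z,2N_z)$. At most $|\Omega|/N_z$ such boxes exist.

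Repeatedly delete any $z$-box with fewer than $N_z|\Omega_1|/(2J|\Omega|)$ remaining elements. This removes at most half of $\Omega_1$. For each grid value of $z$, all remaining nonempty boxes then have equal sizes up to polylogarithmic factors.

Let the grids increase slowly to all rational points as $\delta\to0$. Write $\lessapprox$ for inequalities up to factors $\delta^{-o(1)}$. For every $z\in\Delta$, let $N(z)$ be the largest number of remaining elements in a $z$-box.

A $z$-box meets $O(\delta^{-O(|z-z'|_1)})$ boxes of scale $z'$. Along a subsequence, therefore,

$$G(z)=\lim\frac{\log N(z)}{\log\delta}-\frac32|z|_1$$

exists uniformly and is Lipschitz. We have $G(0)\le-\gamma$.

The map

$$\omega\mapsto\big((p-p_0)/u,\ H(\omega_0,\omega)/(uv),\ (c-c_0)/v\big),\qquad\omega_0=(p_0,q_0,c_0),\tag{6}$$

sends the elements $z$-close to $\omega_0$ into a bounded cube and divides $H$ by $uv$. When $uv=\delta$, separation leaves $O(1)$ such elements. So $G=-3/2$ on $|z|_1=1$, and (5) holds.

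### B.2 Many Coarse Incidences

Fix rational $z,t$ with $t>0$ and $|z|_1+2t\le1$. Put $w=\delta^t$. Let $N_0,N_1,N_2,N_{12}$ be the values of $N$ at $z$, $z+te_1$, $z+te_2$ and $z+te_1+te_2$.

Let $\Omega_z$ consist of the elements $z$-close to a fixed remaining element $\omega_0$, with a large constant. Then $|\Omega_z|\lesssim N_0$. Order the elements by $p$, breaking ties arbitrarily. Let $\mathcal I$ count the pairs $\omega\le\omega'$ in $\Omega_z$ with $|H(\omega,\omega')|\le Cuvw$.

The $(z+te_2)$-boxes that meet the $z$-box of $\omega_0$ contain $\gtrapprox N_0$ elements. Let $T$ be one of them, and take $\omega$ in the first half of $T$.

A $(z+te_1)$-box holds $O(N_{12}/w)$ elements of $T$, because the intersection meets $O(1/w)$ boxes of scale $z+te_1+te_2$. So the elements $\omega''\ge\omega$ of $T$ meet $\gtrapprox wN_2/N_{12}$ boxes of scale $z+te_1$. Each of these boxes has $\gtrapprox N_1$ elements $\omega'$.

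For such $\omega'$ we have $p'\ge p-uw$ and

$$H(\omega,\omega')=H(\omega,\omega'')+H(\omega'',\omega')+(c''-c)(p'-p'')=O(uvw).$$

If $\omega'<\omega$, then $|p'-p|\le uw$. In that case the reversed pair is counted, since

$$H(\omega',\omega)=-H(\omega,\omega')+(c'-c)(p'-p)=O(uvw).$$

Consequently,

$$\mathcal I\gtrapprox wN_0N_1N_2/N_{12}.\tag{7}$$

### B.3 Few Coarse Incidences

We use the high–low method (Roth, 1972; Guth et al., 2019). Rescale by (6). Give each element the point $\pi=(p,q)$ and the line parameters $\ell=(c,e)$, where $e=q-cp$.

Let $\chi$ be a smooth, compactly supported probability density on $\mathbb R^2$ with $\chi(0)>0$. Put $\chi_r=r^{-2}\chi(\cdot/r)$ and

$$Tf(c,e)=\int f(p,cp+e)\,dp,\qquad\mathcal K_r(\pi,\ell)=\langle T\chi_r(\cdot-\pi),\chi_r(\cdot-\ell)\rangle.$$

The kernel $\mathcal K_r$ is nonnegative. It vanishes if the vertical distance from $\pi$ to $\ell$ exceeds $Cr$, and is $\gtrsim1/r$ if that distance is below $r/C$.

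Let $U'$ be a family of points with at most $N_P$ in any $r$-square. Let $U$ be a family of line parameters with at most $N_L$ in any $r$-square. We claim that

$$\Big|\sum_{U'\times U}(\mathcal K_r-\mathcal K_{2r})\Big|\lesssim r^{-3/2}\sqrt{|U||U'|N_PN_L}.\tag{8}$$

The Fourier transform of $Tf$ in $e$ is $\hat f(-c\xi,\xi)$. By Plancherel, $\|Tf\|_{L^2(|c|\le C)}\lesssim\|f\|_{\dot H^{-1/2}}$. The same holds for the adjoint of $T$.

Take $f=\sum_{\pi\in U'}(\chi_r-\chi_{2r})(\cdot-\pi)$. Since $\chi_1-\chi_2$ is the divergence of a smooth compactly supported field,

$$\|f\|_{\dot H^{-1/2}}^2\le\|f\|_2\|f\|_{\dot H^{-1}}\lesssim r^{-1}|U'|N_P.$$

Also $\|\sum_{\ell\in U}\chi_r(\cdot-\ell)\|_2^2\lesssim r^{-2}|U|N_L$. Changing the scale first for the points and then for the lines proves (8).

Now let $\mathcal B(r)=\sum_{\omega<\omega'}\mathcal K_r(\pi',\ell)$. Separation gives $\mathcal B(r)=0$ for $r\le\delta^{1-|z|_1}/C$. Also $\mathcal I\lesssim N_0+w\mathcal B(C'w)$.

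Repeated halving of the order splits the pairs $\omega<\omega'$ into $O(\log(1/\delta))$ layers. Each layer is a union of products $U\times U'$ with $\sum\sqrt{|U||U'|}\lesssim N_0$.

At scale $r\asymp\delta^s$, we have $N_P\lesssim N(z+se_1)$ and $N_L\lesssim N(z+se_2)$. Sum (8) over the products and the dyadic scales, and compare with (7). This gives

$$\frac{N_1N_2}{N_{12}}\lessapprox\max_{t\le s\le1-|z|_1}\delta^{-3s/2}\sqrt{N(z+se_1)N(z+se_2)}.$$

The diagonal term $w^{-1}$ is absorbed because $N\ge1$. Taking logarithms proves $(*)$ for rational $z,t$, and continuity gives the rest.

### B.4 No Such Function Exists

Keep the Lipschitz constant of $G$ fixed. For $\xi\in\mathbb R^2$ with $\Sigma\xi:=\xi_1+\xi_2>0$, let $\mathcal G(\xi)$ be the set of functions on the quadrant that have this Lipschitz constant and property $(*)$, and satisfy

$$G(0)=0,\qquad G(z)\ge\xi\cdot z.$$

Any lower bound $G(z)\ge\xi\cdot z-O(1)$ bounds the $s$ in $(*)$ in terms of $z$ and $t$. Under such a bound, $(*)$ passes to locally uniform limits.

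**Rescaling.** Suppose $G$ has property $(*)$, and $z_0$ is not on the hypotenuse if the domain is $\Delta$. Suppose that $\Sigma\xi>0$ and that, for some $c>0$,

$$G(z_0+h)-G(z_0)\ge\xi\cdot h-o(|h|)\qquad(h\ge0,\ h\to0),\tag{9}$$

$$G(z_0+se_1)+G(z_0+se_2)-2G(z_0)\ge cs\qquad\text{for all admissible }s.\tag{10}$$

By (10), the $s$ in $(*)$ is $O(r)$ whenever $|z-z_0|$ and $t$ are $O(r)$. Hence any limit of $(G(z_0+r\,\cdot)-G(z_0))/r$ as $r\to0$ lies in $\mathcal G(\xi)$.

By (5), for small $\eta$ the minimum of $G-\eta|z|_1$ on $\Delta$ is attained off the hypotenuse. So $\mathcal G(\eta,\eta)$ is nonempty.

The set of $\xi$ with $\Sigma\xi\ge2\eta$ and $\mathcal G(\xi)\neq\emptyset$ is compact. Choose $\xi$ in it to maximize $\Sigma\xi$, and then $\xi_1$. For $G\in\mathcal G(\xi)$, write $g=G-\xi\cdot z\ge0$.

**Step 1: $g$ vanishes on the diagonal.** Suppose $g(T,T)>0$. On the triangle $|z|_1\le2T$, put

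$$Q(z)=|z|_1-M(z_1-z_2)^2.$$

Choose $M$ so large that $Q<0$ at every zero of $g$ on the hypotenuse. Let $z_\kappa$ minimize $g-\kappa Q$ on the triangle. Then $0\le g(z_\kappa)\le\kappa Q(z_\kappa)$, so $z_\kappa$ stays away from the hypotenuse as $\kappa\to0$.

Condition (9) holds at $z_\kappa$ with slope $\xi+\kappa\nabla Q(z_\kappa)$, whose sum is $\Sigma\xi+2\kappa$. Moreover,

$$g(z_\kappa+se_i)-g(z_\kappa)\ge-C\kappa s.$$

This follows from minimality for small $s$, and from $g\ge0$ for the other $s$. So (10) holds for small $\kappa$, contradicting the maximality of $\Sigma\xi$.

Translating the origin to a zero of $g$ preserves $\mathcal G(\xi)$. Thus every zero of $g$ propagates in the direction $(1,1)$.

**Step 2: $\inf_{t\ge0}g(t+b,t)=0$ for each $b>0$.** Otherwise there is $c>0$ with $g\ge c$ on the band $|z_1-z_2-b|\le c$. Fix a small $\kappa>0$. Take a minimizing sequence $z^{(j)}$ for $g-\kappa(z_1-z_2)$ on $\{z_1-z_2\le b\}$, with nonpositive values.

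Then $g(z^{(j)})\le\kappa b<c$, so $z^{(j)}_1-z^{(j)}_2<b-c$. A limit $G'$ of the translates $G(z^{(j)}+\cdot)-G(z^{(j)})$ satisfies

$$G'(h)\ge\xi\cdot h-\kappa b\quad\text{for all }h\ge0,\qquad G'(h)\ge\xi\cdot h+\kappa(h_1-h_2)\quad\text{for }|h|_1\le c.$$

So $G'$ has property $(*)$ and satisfies (9) and (10) at the origin, with slope $\xi+(\kappa,-\kappa)$. This contradicts the maximality of $\xi_1$.

**Step 3: a contradiction.** Translate along the diagonal and take a limit, using Step 2 with $b=1$. We obtain a member of $\mathcal G(\xi)$ with $g(1,0)=0$. By Step 1, its $g$ vanishes on the lines $z_1-z_2=0$ and $z_1-z_2=1$. Repeat with $b=2$, which preserves these zeros and adds the line $z_1-z_2=2$.

Apply $(*)$ with $z=(1,0)$ and $t=1$. The right side equals $\xi\cdot z$. The left side is at least $\xi\cdot z+s\Sigma\xi/2$, which is larger. $\square$

## C Proofs for Section 4

A partition that achieves $\tau$ also achieves $\tau_0$, so we prove the lower bounds at $\tau_0$.

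### C.1 Proof of Proposition 5

Let the target put mass $b$ at $0$ and mass $1-b$ at $e_1/2$, where $\tau_0\le b\le1-\tau_0$.

**The target rule separates these points.** Suppose it merges them. Take a source with equal masses at $0$, $e_1/4$ and $e_1/2$. Before pruning, the ratio of row sum to row weight has the form

$$r(x_1)=c_1e^{bx_1/\varepsilon}+c_2e^{-(1-b)x_1/\varepsilon},\qquad c_1,c_2>0.$$

Hence $r(1/4)\le e^{-\tau_0/(4\varepsilon)}(r(0)+r(1/2))$. For small $\varepsilon$, either the middle ratio is at most $1/2$ or an outer ratio is at least $2$. With or without pruning, the residual is then at least $1/6$, a contradiction.

**Comparing quantiles.** For any source, the rows of $P$ are now exact by (1). Row $x$ sends a fraction $S((t-x_1)/\varepsilon)$ to the point $0$, where $S$ is the logistic function and $t$ depends on $b$. Define

$$F(t)=\int S((t-x_1)/\varepsilon)\,d\mu,$$

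and define $F^c$ in the same way from $\mu^c$. The coarse marginal condition says $F^c(t)=b$. Pruning removes mass at most $\tau_0$, so $|F(t)-b|\le2\tau_0$.

The source partition does not depend on $b$. Varying $b$ and using monotonicity in the tails gives $\|F-F^c\|_\infty\le3\tau_0$.

These are the distribution functions of $x_1+\varepsilon Z$ under $\mu$ and $\mu^c$, where $Z$ is an independent logistic variable with $\mathbb E|Z|<2$. Integration by parts gives the term $3\tau_0\mathrm{TV}(\chi)$. Removing $\varepsilon Z$ from both laws costs at most $4\varepsilon\,\mathrm{Lip}(\chi)$. $\square$

### C.2 Lower Bounds in Parts 1 and 2 of Theorem 1

Let $h\asymp\varepsilon$ be a power of two with $h\ge100\varepsilon$.

**Equal cells.** The source puts mass $(1-\varepsilon^2)/2$ at each of $0$ and $he_1$. It spreads mass $\varepsilon^2$ evenly over the other points of $2h\mathbb Z^d\cap[0,1)^d$. The target puts mass $1/4$ at $0$ and $3/4$ at $e_1/2$. Let $s$ be the common side of the cubes.

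If $s=1$, then $k(x,y)=e^{\lambda(x-\bar x)\cdot(y-\bar y)}$, where $\bar x,\bar y$ are the means. The entry at $(0,0)$ exceeds $2$.

If $2h\le s\le1/2$, the two main source points merge and the target points do not. In the notation of C.1, $F^c(t)=1/4$ gives $t=h/2-\varepsilon\log3+o(\varepsilon)$. Then $F(t)\ge0.49$, so the residual exceeds $1/5$.

Thus $s\le h$, and the source has at least $(2h)^{-d}$ cells.

**Pruned lifts.** The source has equal masses at $p$ and $p+he_1$, for all $p\in2h\mathbb Z^d\cap[0,1)^d$ with $p_1=0$. Each such pair is consecutive in the Morton order.

Let $\chi$ be the tent of height one on $[0,h]$, so $\int\chi\,d\mu=0$. A cell with masses $m_0,m_1$ on the two sheets contributes $2\min(m_0,m_1)$ to $\int\chi\,d\mu^c$. This is at least the mass of the pairs it contains.

By Proposition 5, the unsplit pairs have mass at most $6\tau_0+8\varepsilon/h<1/2$. Each split pair uses a different cell boundary. So there are at least $(2h)^{-(d-1)}/2$ cells. $\square$

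### C.3 Proof of Proposition 6

Rescale the square to $[0,8)^2$, which changes $\varepsilon$ by a constant factor. Measure source coordinates from $(4,2)$ and target coordinates from $(2,4)$. These translations preserve the form of $k$. Choose powers of two

$$h\asymp\varepsilon/\tau_0,\qquad\gamma\asymp\varepsilon\log^3(1/\varepsilon).$$

**Lines.** In Pohoata's configuration, keep the lines of absolute slope at most one. After exchanging the axes if necessary, these are at least half. Shrink the coordinates by constant factors and round the coefficients.

We obtain $n=\varepsilon^{-3/2+o(1)}$ affine functions $\ell_i(p)=c_ip+e_i$ and numbers $p_i\in[0,1/2]$ such that

$$c_i,e_i\in8\gamma\mathbb Z\cap[-\tfrac18,\tfrac18],\qquad|\ell_i(p_j)-\ell_j(p_j)|\ge4\gamma\quad(i\ne j).\tag{11}$$

**Heavy points.** We give unnormalized masses. The source has two *sides*, indexed by $\sigma=\pm1$. For each distinct value $v$ of $\ell_i(\sigma)$, side $\sigma$ has a *site* of four points,

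$$(\sigma,v-4h),\quad(\sigma+h,v-2h),\quad(\sigma,v+2h),\quad(\sigma+h,v+4h).$$

Each has mass $\#\{i:\ell_i(\sigma)=v\}$. The sites of one side have total mass $4n$. The side also has two *end points* $(\sigma,\pm1)$, with masses in $\{n+1,\dots,9n\}$ to be chosen later.

The target is built with the coordinates exchanged. Its side $\sigma'=\pm1$ lies along $y_2=\sigma'$. It has sites centred at $y_1=-\ell_i(\sigma')$ and end points $(\pm1,\sigma')$. On the side $\sigma'=-1$ only, the offsets $\pm2h,\pm4h$ are replaced by $\pm\gamma,\pm2\gamma$.

In each cloud, the two sides lie in different dyadic quadrants. Along a side, the Morton order is the natural order.

**Light points.** Add the points

$$x^i=(p_i,\ \ell_i(p_i)-\gamma/4),\qquad y^i=(-\ell_i(p_i),\ p_i).$$

In each cloud, the $r$-th light point in the Morton order gets mass $\varepsilon^{20(1+\lfloor\log_2n\rfloor-v_2(r))}$, where $v_2$ is the 2-adic valuation. This is the standard conflict-free colouring of intervals (Even et al., 2003): every interval of integers has a unique element of largest valuation. A cell containing only light points therefore has its centroid within $O(\varepsilon^{18})$ of its heaviest point, which we call its *leader*.

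Normalize each cloud to mass one. Heavy points then have weight at least $\varepsilon^3$, and end points have weight at least $1/45$. The light points have total weight at most $\varepsilon^{20}$. Every weight is at least $\exp(-C\log^2(1/\varepsilon))$, so the clouds are admissible.

A cell is *heavy* if it contains a heavy point. Light points move the centroid of a heavy cell by $O(\varepsilon^{17})$.

**Step 1: most sites are resolved.** Fix any end masses. Apply the inequality of Proposition 5 to the coordinate across the sides, with

$$\chi(t)=\min\{1,\ 2h^{-1}\operatorname{dist}(t,\{\pm1,\pm1+h\})\}.$$

Since $\chi$ vanishes on the heavy points, $\int\chi\,d\mu^c\le C\tau_0$ with $C$ absolute.

A cell meeting both sides would contain an end point of each. It would contribute at least $2/45$ to this integral, so no such cell exists when $\tau_0$ is small.

Call a site *merged* if two of its consecutive points share a cell. These two points have equal weights and lie on different sheets of their side. As in C.2, the merged sites have total weight $O(\tau_0)$.

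Call an index $i$ *spoiled* in a cloud if one of its two sites is merged or its light point is a leader. With at most $n/100$ cells, the fraction of spoiled indices is at most $1/100+C\tau_0$. The same holds for the target.

**Step 2: hiding the index.** For an index $i$, put

$$\xi(x)=x_2-\ell_i(x_1),\qquad\zeta(y)=y_1+\ell_i(y_2).$$

The source *class* $(\sigma,\sigma')$ consists of the heavy points on side $\sigma$ with $\sigma'\xi>0$. The target class $(\sigma,\sigma')$ consists of those on side $\sigma'$ with $\sigma\zeta>0$. Each class contains one end point.

Draw $i$ uniformly, and independently draw $(m_{\sigma\sigma'})$ uniformly from $\{5n+1,\dots,9n\}^4$. Choose the end masses so that class $(\sigma,\sigma')$ has mass $m_{\sigma\sigma'}$ in both clouds. They lie in the allowed range, and the two clouds have equal total mass.

Each cloud depends only on its own four end masses. Given $i$, their law is at most $16$ times the uniform law on $\{n+1,\dots,9n\}^4$. So $i$ is spoiled in some cloud with probability at most $32(1/100+C\tau_0)<1$.

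Fix an outcome in which $i$ is spoiled in neither cloud, and normalize $m$. The heavy points of each cell now lie in a single class. Each of the two middle points of a site of $i$ is the only heavy point in its cell. We call these the *middle cells*.

**Step 3: the coarse potentials.** We have $x\cdot y=x_1\zeta(y)+\xi(x)y_2-e_ix_1+e_iy_2$. Absorbing the linear terms, write

$$\lambda^{-1}\log k(x,y)=x_1\zeta(y)+\xi(x)y_2-\Phi(x)-\Psi(y).$$

Let $\preceq$, $\succeq$ and $\approx$ allow additive errors $O(\varepsilon\log(1/\varepsilon))$, which are $o(\gamma)$. Subscripts $I,J$ denote values at centroids. For heavy cells on the indicated sides, define

$$U_{\sigma\sigma'}=\min_{I\text{ on }\sigma}(\Phi_I-\sigma'\xi_I),\qquad V_{\sigma\sigma'}=\min_{J\text{ on }\sigma'}(\Psi_J-\sigma\zeta_J),\qquad W=U+V.$$

By (1), $k\le\varepsilon^{-3}$ whenever one argument is a heavy centroid. Hence $W_{\sigma\sigma'}\succeq0$. Put

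$$s_\sigma=\tfrac12(U_{\sigma-}-U_{\sigma+}),\qquad t_{\sigma'}=\tfrac12(V_{-\sigma'}-V_{+\sigma'}).$$

Then

$$2(s_+-s_-+t_+-t_-)=-\sum_{\sigma,\sigma'}\sigma\sigma'\,W_{\sigma\sigma'}.\tag{12}$$

Call a pair of heavy cells *tight* if $k(x_I,y_J)\ge\varepsilon^5$. Any set of heavy pairs with coarse plan mass at least $\varepsilon^5$ contains a tight pair. A tight pair between sides $\sigma$ and $\sigma'$ attains both minima up to the allowed error. It therefore gives

$$W_{\sigma\sigma'}\approx0,\qquad\sigma's_\sigma\preceq\sigma'\xi_I,\qquad\sigma t_{\sigma'}\preceq\sigma\zeta_J.\tag{13}$$

By the marginal constraints, the coarse plan sends mass $m_{\sigma\sigma'}+\sigma\sigma'\varkappa+O(\varepsilon^{20})$ between the heavy cells of sides $\sigma$ and $\sigma'$, for a single number $\varkappa$.

Suppose $|\varkappa|\ge\varepsilon^4$, and let $\iota$ be its sign. The two blocks with $\sigma\sigma'=\iota$ carry more than their class masses. Each has a tight pair with $I$ outside the source class, and a tight pair with $J$ outside the target class.

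On these two blocks, (13) gives $W\approx0$, $\sigma's_\sigma\preceq0$ and $\sigma t_{\sigma'}\preceq0$. When $\sigma'=-1$, the wide site improves the last bound to $\sigma t_-\preceq-\gamma$. Adding gives

$$\iota(s_+-s_-+t_+-t_-)\preceq-\gamma.$$

But (12) shows that this quantity is $\succeq0$. Hence $|\varkappa|<\varepsilon^4$.

Each middle cell has weight at least $\varepsilon^3$. So every block has a tight pair with $I$ middle or outside the class, and likewise for $J$. By (13), all four $W_{\sigma\sigma'}\approx0$, and $s_+\approx s_-\approx t_+\approx0$. By (12), $t_-\approx0$ as well.

After shifting $\Phi$ and $\Psi$ by opposite constants, all $U_{\sigma\sigma'}$ and $V_{\sigma\sigma'}$ are $\approx0$. Every heavy cell belongs to a tight pair, so

$$\Phi_I\approx|\xi_I|,\qquad\Psi_J\approx|\zeta_J|\qquad\text{on heavy cells}.$$

**Step 4: the large entry.** Apply $k\le\varepsilon^{-3}$ with a middle centroid as one argument. For all $x,y$ in the squares, this gives

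$$\Psi(y)\succeq|\zeta(y)|,\qquad\Phi(x)\succeq|\xi(x)|-\gamma.$$

Index $i$ is not a leader. By (11), every centroid of a cell that is not heavy has $|\xi_I|\ge3\gamma$ in the source, or $|\zeta_J|\ge3\gamma$ in the target. Thus $\Phi_I\succeq|\xi_I|/2$ for all source cells.

By (1), every row and every column of $k$ takes a value at least one at some centroid. Since $\zeta(y^i)=0$ and $0\le p_i\le1/2$,

$$\Psi(y^i)\le\max_I(p_i\xi_I-\Phi_I)\preceq0.$$

Since $\xi(x^i)=-\gamma/4$,

$$\Phi(x^i)\preceq\max_J\Big(-\tfrac12|\zeta_J|-\tfrac\gamma4(y_J)_2\Big)\preceq-\gamma/4.$$

For the last step, cells on the upper side have $(y_J)_2\approx1$. All other target cells have $|\zeta_J|\succeq\gamma$ and $(y_J)_2\succeq-1$.

It follows that

$$\lambda^{-1}\log k(x^i,y^i)\succeq-\gamma p_i/4+\gamma/4\ge\gamma/8.$$

Both weights are at least $\exp(-C\log^2(1/\varepsilon))$, and $\lambda\gamma\asymp\log^3(1/\varepsilon)$. Hence $P_{x^iy^i}\ge\exp(c\log^3(1/\varepsilon))$. $\square$
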